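# The steady-state synaptic spectrum of a Schaffer collateral model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Calculations of the information transmitted by a layer of neurons usually begin by drawing its synaptic weights independently at random. Many of the resulting formulae are now theorems (Barbier et al., 1999–2019 methods culminating in Barbier et al., 2019). For a plastic pathway, however, independence is a hypothesis about the history of the synapses, and the learning rule may contradict it.

The Schaffer collateral model of Treves (1995), developed by Schultz et al. (1998), raises this issue sharply. During storage, the CA1 pattern is generated from the CA3 pattern by the Schaffer weights, and is then written into those same weights. The weights found by each new pattern are treated as independent variables. Yet they are the accumulated result of earlier events of the same kind, in which all CA1 cells learned from the same CA3 patterns. What matrix does this process produce, and does it transmit as much as an independent one?

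The nearest earlier work stops short of this question. The normalised Hebbian neuron (Oja, 1982) has been analysed in high dimension for a single output cell (Wang and Lu, 2017), which leaves the spectrum of a population undetermined. Spectra are known for Hebbian matrices built from externally prescribed patterns (Agliari et al., 2024). For wide nonlinear networks, Dandi et al. (2024) treat one gradient step. Lauditi et al. (2026) treat boundedly many rank-one updates, which move only outlying eigenvalues, and obtain a change in the bulk for one step of a linear network. Stationary spectra have been found for *affine* random matrix recursions with rotationally invariant coefficients (Gautié et al., 2021; Kołodziejek and Szpojankowski, 2026). The present recursion is nonlinear, has no such invariance, and runs until the whole matrix has been overwritten.

Here the steady-state spectrum is obtained in closed form. We assume a centred Hebbian rule with synaptic rescaling, bounded independent CA3 rates, and a fixed connection probability. The number of stored patterns is much larger than the number $N$ of CA3 cells, and at most $\exp(N^{1/20})$. Under these assumptions Hebbian storage never reproduces the spectrum of independent weights, and a new CA3 pattern is always less well decoded linearly from CA1. The loss persists in the limit of weak plasticity, but it is small when connectivity is dilute.

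## 2 A model of ongoing storage

There are $N$ CA3 cells and $M$ CA1 cells, with $M/N\to r\in(0,\infty)$. The quantities $p,\sigma,F,\kappa$ and the rate distribution below are fixed as $N\to\infty$.

- $c_{ji}\in\{0,1\}$ indicates a connection from CA3 cell $i$ to CA1 cell $j$. The mean convergence is $C=pN$, with $0<p\le1$. Writing $\tilde c_{ji}=c_{ji}-p$ and $\|\cdot\|$ for the operator norm, we require
$$
\|\tilde c\|=O(\sqrt N),\qquad \Big|\sum_i c_{ji}-pN\Big|\le N^{3/5},\qquad \Big|\sum_i c_{ji}c_{ki}-p^2N\Big|\le N^{3/5}\quad(j\ne k).\tag{1}
$$
Independent connections of probability $p$ satisfy (1) with probability tending to one.

- $\eta_i$ are the CA3 rates. They are bounded, identically distributed, and independent across cells and patterns, with standard deviation $\sigma_\eta>0$. We use $x_i=(\eta_i-\langle\eta\rangle)/\sigma_\eta$, and let $B$ bound $|x_i|$. Binary and graded codes are both allowed.

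- $W$ is the $M\times N$ weight matrix, with $W_{ji}=0$ where $c_{ji}=0$. Its rows $w_j$ have unit length, corresponding to a weight variance $1/C$. We write $G=WW^T$ and $z=Wx$. Initially all $|W_{ji}|$, and all $|G_{jk}|$ with $j\ne k$, are at most $N^{-2/5}$.

- $\xi_j=[\xi_0+\sigma_\eta(z_j+\sigma\epsilon_j)]^+$ are the CA1 rates. Here $\sigma>0$, and the $\epsilon_j$ are standard Gaussian variables, independent across cells and patterns.

- $f_j=F(z_j+\sigma\epsilon_j)$ is the postsynaptic factor of the learning rule. In the *threshold-linear case* it is the rate $\xi_j$, centred and scaled. More generally, $F$ may be any Lipschitz function with
$$
EF(Z+\sigma\epsilon)=0,\qquad EF(Z+\sigma\epsilon)^2=1
$$
for independent standard Gaussians $Z,\epsilon$. Put $\rho=E[ZF(Z+\sigma\epsilon)]$. The noise ensures that $\rho^2<1$, and $\rho>0$ in the threshold-linear case.

Storage of one pattern replaces each row by
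$$
w_j\ \longmapsto\ \frac1{n_j}\Big(w_j+\frac\kappa C\,f_j\,c_j\circ x\Big),\tag{2}
$$
where $\circ$ is the entrywise product and $n_j$ restores unit length. (If the bracket vanishes, the row is left unchanged.) The plasticity, in the sense of Schultz et al., is $\gamma=\kappa^2/C$. We allow any $\kappa\ne0$; positive values are Hebbian.

This specification differs from that of Schultz et al. in three respects. The mean CA3 rate is subtracted from the input. The postsynaptic factor is measured from the mean CA1 rate rather than from $\xi_0$. Finally, the constant weight variance is enforced by rescaling, which recovers their forgetting rate of $\gamma/2$ per pattern (Eq. 10 below).

## 3 Technical comments

For $s>0$ define
$$
\phi_W(s)=\frac1N\ln\det(I+G/s),\qquad A_W(s)=-s\phi_W'(s)=\frac1N\operatorname{tr}G(G+s)^{-1}.
$$
We call $\phi_W(s)/2$ the *Gaussian information*. It is the information per CA3 cell that $Wx+\sqrt s\,\epsilon$ carries about a standard Gaussian test pattern. It is also an upper bound for the actual patterns, whatever nonlinearity follows. Information and decoding always refer to a fresh pattern, with $W$ known.

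By *independent weights* we mean Gaussian weights on independently drawn connections, with rows normalised. We use two classical facts about $M\times N$ matrices whose entries are $N^{-1/2}$ times i.i.d. centred variables of unit variance and finite fourth moment. Their norm tends to $1+\sqrt r$ (Yin et al., 1988), and $A_W(s)\to A_0(s)$, where
$$
(r-A_0)(1-A_0)=sA_0,\qquad 0<A_0<m:=\min(1,r)\tag{3}
$$
(Marchenko and Pastur, 1967). Normalising the rows affects neither limit. We write $\phi_0$ for the corresponding limit of $\phi_W$.

The analysis of (2) has three stages. We show that individual weights and overlaps remain small. We then compute the mean change in $\phi_W$ caused by one pattern. This gives a first-order partial differential equation, whose relevant solutions all approach one steady state.

The ingredients have precedents. Exponential drift bounds go back to Hajek (1982), and evolution equations for spectral transforms appear in Rogers and Shi (1993). Replacing a nonlinearity by a linear term plus noise in quadratic forms is familiar from El Karoui (2010) and Louart et al. (2018). Here that replacement must be justified along a trajectory generated by the nonlinearity itself, on a fixed connection graph. Appendix A gives the details.

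## 4 How much does a self-generated matrix transmit?

Set
$$
D=\kappa(\kappa+2\rho),\qquad b=\kappa^2(1-\rho^2),\qquad \nu=\kappa^2\frac{1-p}{p}.
$$
To leading order, $D/C$ is the mean growth in squared row length that rescaling removes after each pattern. Define $\delta(A)$ by
$$
1+DA+b\delta=e^{DA-\nu\delta}.\tag{4}
$$
The left side minus the right increases strictly from $-\infty$ to $\infty$ with $\delta$, so there is one root. With $\ell=DA-\nu\delta$, it has the parametric form
$$
DA=\frac{b\ell+\nu(e^\ell-1)}{b+\nu},\qquad \delta=\frac{e^\ell-1-\ell}{b+\nu}.\tag{5}
$$
Thus $\delta$ is smooth, and is nonnegative and nondecreasing for $A\ge0$. It vanishes only when $DA=0$. For small $A$,
$$
\delta(A)=\chi A^2+O(A^3),\qquad \chi=\frac{p(\kappa+2\rho)^2}{2(1-p\rho^2)}.
$$

**Theorem 1.** *In the model of Section 2, let $W$ be the matrix after $t_N$ patterns, where $t_N/N\to\infty$ and $t_N\le\exp(N^{1/20})$. For each $s>0$, in probability,*
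$$
A_W(s)\to A_*(s),\qquad \phi_W(s)\to\phi_*(s)=\int_s^\infty A_*(s')\frac{ds'}{s'},
$$
*where $A_*(s)$ is the unique root in $(0,m)$ of*
$$
\boxed{(r-A)(1-A)=s\,[A+\delta(A)].}\tag{6}
$$
*The eigenvalue distribution of $W^TW$ converges weakly in probability to the law $\mu$ determined by $\int\lambda(\lambda+s)^{-1}d\mu(\lambda)=A_*(s)$.*

The threshold, the storage noise and the firing rate distribution therefore enter only through $\rho$. For full connectivity, $\delta(A)=(e^{DA}-1-DA)/b$. Expanding (6) at large $s$ gives
$$
A_*(s)=\frac rs-\frac{r+r^2(1+\chi)}{s^2}+O(s^{-3}).\tag{7}
$$
Storage thus preserves the mean of the limiting spectrum and raises its second moment by $\chi r^2$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\kappa=-2\rho$, then $A_*=A_0$. Otherwise $A_*(s)<A_0(s)$ and $\phi_*(s)<\phi_0(s)$ for every $s>0$. As $s\downarrow0$, the loss of Gaussian information increases to*
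$$
\frac12\int_0^m\ln\Big(1+\frac{\delta(A)}A\Big)\,dA .
$$

*(ii) In the threshold-linear case, the fraction of the variance of $\eta$ recovered by the best affine decoder of the rates $\xi$ tends in probability to $A_*(\rho^{-2}-1)$. For independent weights it tends to $A_0(\rho^{-2}-1)$, which is strictly larger for every $\kappa>0$.*

*(iii) For the actual CA3 distribution, let $i_W(s)=N^{-1}I(x;Wx+\sqrt s\,\epsilon)$. There is a constant $K$ such that, for each $s\ge1$, with probability tending to one,*
$$
i_{\rm independent}(s)-i_W(s)\ge\frac{\chi r^2}{4s^2}-\frac K{s^3}.
$$

*Proof.* (i) Comparison of (3) and (6) gives $A_*(s)=A_0\big(s[1+\delta(A_*)/A_*]\big)$, and $A_0$ is strictly decreasing. This proves the inequalities. The limit of $\phi_0-\phi_*$ is the area between the graphs of $A_0$ and $A_*$ against $\ln s$. At height $A$, their horizontal separation is $\ln(1+\delta(A)/A)$.

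(ii) Decoding from $\xi$ is equivalent to decoding from $f$. By Lemma 1, the learned matrix is regular in the sense of Appendix A with probability tending to one, as is the independent matrix. The independent noises give $\operatorname{Cov}(f)\succeq K^{-1}I$. Since $\|\operatorname{Cov}(x,f)\operatorname{Cov}(f)^{-1/2}\|\le1$, the optimal decoding matrix has bounded norm.

By (8), $\|Ef\|^2=o(N)$. Lemma 2 then shows, uniformly over decoding matrices $Q$ of bounded norm, that the error per cell is
$$
N^{-1}\operatorname{tr}(I-2\rho QW+Q\Sigma Q^T)+o(1),\qquad \Sigma=\rho^2G+(1-\rho^2)I .
$$
With $s=\rho^{-2}-1$, the leading term is minimised by $Q=\rho^{-1}W^T(G+s)^{-1}$. This matrix has bounded norm, and the minimum is $1-A_W(s)$.

(iii) We have $i_W=\phi_W/2-\mathcal D/N$, where $\mathcal D\ge0$ is the relative entropy of the output with respect to the Gaussian of the same covariance. Put $t=\|G\|/s$. The output can be generated by applying $W$ to $x+t^{-1/2}\epsilon$ and adding independent Gaussian noise of covariance $sI-G/t$. Hence $\mathcal D/N$ is at most the relative entropy of $(\sqrt t\,x_1+\epsilon_1)/\sqrt{1+t}$ with respect to the standard Gaussian.

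This in turn is at most the chi-squared divergence
$$
\sum_{n\ge3}\Big(\frac t{1+t}\Big)^n\big(Eh_n(x_1)\big)^2 ,
$$
where the orthonormal Hermite polynomials $h_n$ are bounded on $[-B,B]$ uniformly in $n$. For independent weights $\|G\|$ is bounded, so the sum is $O(s^{-3})$. For the learned weights we use only $\mathcal D\ge0$. Equation (7) completes the proof. ∎

The exceptional case $\kappa=-2\rho$ is $D=0$. Within this class, a rule preserves the independent spectrum exactly when it needs no net rescaling. For threshold-linear cells such a rule is anti-Hebbian.

## 5 Plasticity and diluted connectivity

One might expect slow learning to remove the loss. The next result shows that it does not, whereas dilution limits the loss even when plasticity is strong. Limits in $\kappa$ are taken after $N\to\infty$.

**Theorem 3.** *Assume the setting of Theorem 1, in the threshold-linear case with $\kappa>0$.*

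*(i) As $\kappa\to0$, $\mu$ tends to the law with mass $1-m$ at zero and density*
$$
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda(1+\chi_0\lambda)}\quad\text{on }[\lambda_-,\lambda_+],
$$
*where $\chi_0=2p\rho^2/(1-p\rho^2)>0$ and $\lambda_\pm=\big(\sqrt{1+r\chi_0}\pm\sqrt{r+r\chi_0}\big)^2$.*

*(ii) If $p<1$, then*
$$
A_*(s)\ge A_0\Big(s\Big[1+\frac{p(\kappa+2\rho)^2}{2(1-p)}\Big]\Big),
$$
*and $A_*(s)\to A_0\big(s/(1-p)\big)$ as $\kappa\to\infty$.*

*(iii) If $p=1$, the Shannon information in the rectified rates satisfies $N^{-1}I(\eta;\xi)\le\phi_*(\sigma^2)/2+o(1)$ in probability, and $\phi_*(\sigma^2)\to0$ as $\kappa\to\infty$. For independent weights, $N^{-1}I(\eta;\xi)$ is asymptotically at least $A_0(\rho^{-2}-1)/(2B^2)>0$.*

*Proof.* By monotonicity, pointwise limits of $\delta$ may be passed to the root of (6).

(i) The ratio $b:\nu$ does not depend on $\kappa$, so (5) gives $\delta(A)\to\chi_0A^2$. Equation (6) becomes
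$$
(s\chi_0-1)A^2+(s+1+r)A-r=0.
$$
Its discriminant at $s=-\lambda$ is $(\lambda-\lambda_+)(\lambda-\lambda_-)$. Inverting the Stieltjes transform $(1-A)/s$ gives the stated law.

(ii) By (4), $\nu\delta=DA-\ln(1+DA+b\delta)\le D^2A^2/2$. Hence $\delta/A\le D^2/(2\nu)$, which gives the inequality. Also $0\le\delta\le D/\nu$, so the logarithm is $O(\ln\kappa)$ for large $\kappa$. Therefore $\delta(A)\to pA/(1-p)$.

(iii) The upper bound follows by data processing. For $p=1$ we have $\delta(A)\ge\chi A^2\to\infty$, so $A_*\to0$. Since $A_*(s)\le r/s$, dominated convergence gives $\phi_*\to0$. For the lower bound, independence of the $x_i$ and Pinsker's inequality give
$$
I(x;\xi)\ge\sum_iI(x_i;\xi)\ge\frac1{2B^2}\sum_i\operatorname{Var}E[x_i\mid\xi].
$$
The conditional mean recovers at least as much variance as the affine decoder of Theorem 2(ii). ∎

The law in (i) is, up to scale, that found by Wachter (1980) for the ratio of two sample covariance matrices.

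For the parameters of Appendix B, the limiting formulae give the following values.

| Weights | $\chi$ | Fraction of CA3 variance decoded linearly |
|---|---|---|
| Independent | 0 | 0.216 |
| Self-generated, $p=1/30$ | 0.08 | 0.215 |
| Self-generated, $p=1$ | 2.7 | 0.16 |

A fully connected pathway loses about a quarter of the linearly decodable variance. At a dilution of the order found in the rat, it loses about one per cent.

## 6 Discussion and summary

Ongoing storage leaves every pair of CA1 weight vectors asymptotically orthogonal. The small overlaps nevertheless combine to change the whole spectrum, and for Hebbian storage the change always reduces linear decodability and Gaussian information. Sparse connectivity therefore has a role that a calculation with independent weights cannot reveal: it keeps the pathway close to the spectrum which that calculation assumes.

Centring the rule is essential. Equation (11) below also holds for an uncentred $F$ of unit second moment, and then gives the overlap a positive drift at zero, proportional to $p(EF)^2$. The conclusions about dilution should not be carried over to that case.

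The Shannon information of the rectified rates has only been bounded here; the exact results concern the spectrum, the Gaussian information and linear decoding. Retrieval of old patterns, which involves the weights at two times, has not been treated. Nor is anything claimed for infinite time at fixed $N$. Rules such as (2) can perform independent component analysis (Wang and Lu, 2017), so a rare fluctuation might eventually concentrate a row on a few inputs.

In summary, the effect of a long history of storage on the Schaffer spectrum is to add the single nonnegative term $\delta(A)$ to the Marchenko–Pastur equation.

## Appendix A. Proof of Theorem 1

### A.1 Elementary estimates

Constants $K$ may depend on the fixed parameters and on $s$. The Frobenius norm is $\|\cdot\|_F$, and $\Delta$ denotes the change caused by one pattern. In one-step calculations, $E$ averages over that pattern and its noise, with $W$ fixed.

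Let $\bar f(z)$ and $v(z)$ be the mean and variance of $F(z+\sigma\epsilon)$. Gaussian smoothing makes $\bar f'$, $v$ and all their derivatives bounded, and $v>0$. By Hoeffding's inequality, $\alpha\cdot x$ is sub-Gaussian uniformly over vectors $\alpha$ of bounded length. We use three standard facts.

**(T1)** Taylor expansion in $x_i$ gives
$$
|E[x_i\psi]-E\partial_i\psi|\le K\,E\sup_{|x_i|\le B}|\partial_i^2\psi| .
$$

**(T2)** Suppose the entries of $W$ are at most $u$ in magnitude, and $\psi$ is smooth with derivatives of polynomial growth. Replacing the $x_i$ by Gaussians one at a time (Lindeberg's method) gives
$$
E\psi(z_j,z_k)=E\psi(Z_1,Z_2)+O(u),
$$
where $Z_1,Z_2$ are standard Gaussians of correlation $q=G_{jk}$. The same holds if some of the $x_i$ are already Gaussian and one is set to zero.

**(T3)** If $E\psi_1(Z)=0$, the Hermite expansion gives $|E\psi_1(Z_1)\psi_2(Z_2)|\le|q|\,\|\psi_1\|_2\|\psi_2\|_2$. If also $E\psi_1'(Z)=0$, then $|q|$ may be replaced by $q^2$.

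In particular, $\Gamma(q)=E\bar f(Z_1)\bar f(Z_2)$ satisfies $|\Gamma(q)|\le\Gamma(1)|q|$, where $\Gamma(1)=1-Ev(Z)<1$. Since $E\bar f'(Z)=\rho$, (T1) and (T2) give
$$
E[f_jx_i]=W_{ji}(\rho+O(u)),\qquad Ef_j=O(u),\qquad Ef_j^2=1+O(u).\tag{8}
$$
The normalising factor satisfies $n_j^2=1+2e_j/C$, where by (1) and (8)
$$
e_j=\kappa f_jz_j+\frac{\kappa^2}{2C}f_j^2\|c_j\circ x\|^2,\qquad Ee_j=\frac D2+O(u+N^{-2/5}).\tag{9}
$$
Both $|e_j|$ and $f_j^2$ are at most $KS_j$, where $S_j=1+z_j^2+\epsilon_j^2$ has a bounded exponential moment.

Put $\theta=N^{-1/3}$. Call a weight matrix *regular* if all $|W_{ji}|$, and all $|G_{jk}|$ with $j\ne k$, are at most $\theta$. A regular matrix has $\|G\|\le1+M\theta$.

### A.2 Weights and overlaps remain small

**Lemma 1.** *With probability tending to one, $W$ is regular at all times $t\le\exp(N^{1/20})$.*

*Proof.* Put $u=N^{-2/5}$, and let $t^*$ be the first time that some $|W_{ji}|$ exceeds $2u$. Consider a step starting before $t^*$. The overlap $q=G_{jk}$ becomes
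$$
\frac1{n_jn_k}\Big[q+\frac\kappa C\big(f_j\,(c_j\circ w_k)\cdot x+f_k\,(c_k\circ w_j)\cdot x\big)+\frac{\kappa^2}{C^2}f_jf_k\|c_j\circ c_k\circ x\|^2\Big].
$$
Let $S$ be the sum of $S_j$, $S_k$ and the squares of the two scalar products in this expression. It too has a bounded exponential moment.

Both $|\Delta q|$ and $|\Delta W_{ji}|$ are at most $KS/N$, and expanding to first order with $1/n_j\approx1-e_j/C$ makes an error of at most $KS^2/N^2$. These bounds follow from Taylor's theorem when $S/N$ is below a small constant. Otherwise they follow because $q$ and $W_{ji}$ lie in $[-1,1]$.

For $c_{ji}=1$, equations (8) and (9) now give
$$
E\Delta W_{ji}=-\frac{\kappa^2}{2C}W_{ji}+O(u^2/N).\tag{10}
$$
By (8), $E[f_j\,(c_j\circ w_k)\cdot x]=\rho q+O(u)$. By (1), $\|c_j\circ c_k\circ x\|^2/C=p+O(u)$ in $L^2$. Using (T2), we obtain
$$
E\Delta q=-\frac{\kappa^2}C\big(q-p\Gamma(q)\big)+O(u/N).\tag{11}
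$$

Take $(y,y_0)$ to be $(W_{ji},u)$ or $(G_{jk},\theta/2)$. In either case, for large $N$, initially $|y|\le y_0$, and
$$
\operatorname{sgn}(y)\,E\Delta y\le-\frac{y_0}{KN}\qquad\text{whenever }|y|\ge y_0 .
$$
For $V=\cosh(\sqrt N y)$, Taylor's theorem gives
$$
E\Delta V\le\sqrt N\sinh(\sqrt Ny)\,E\Delta y+KV/N.
$$
Since $y_0\sqrt N\to\infty$, this is negative when $|y|\ge y_0$. When $|y|<y_0$, the next value of $V$ has mean at most $2e^{y_0\sqrt N}$.

Stop at $t^*$, or when $|y|$ first exceeds $2y_0$. The stopped value of $V$ at time $t$ has mean at most $(1+2t)e^{y_0\sqrt N}$. The probability that $|y|$ exceeds $2y_0$ by time $\min(t,t^*)$ is therefore at most $2(1+2t)\exp(-N^{1/10})$. A union bound over the $O(N^2)$ weights and overlaps finishes the proof. ∎

### A.3 Quadratic forms

**Lemma 2.** *Let $\Sigma=\rho^2G+(1-\rho^2)I$. Uniformly over regular $W$ and deterministic $Q$ of bounded norm, with errors measured in $L^2$,*
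$$
x^TQx=\operatorname{tr}Q+o(N),\qquad f^TQx=\rho\operatorname{tr}QW^T+o(N),\qquad f^TQf=\operatorname{tr}Q\Sigma+o(N).
$$

*Proof.* The first form has mean $\operatorname{tr}Q$ and variance $O(N)$.

*Means.* Write $f=\rho z+h$. By (8), $\|Ehx^T\|_F\le K\theta\sqrt N$ and $Eh_j^2=1-\rho^2+O(\theta)$. Since $\|W\|_F=\sqrt M$, the cross terms of $h$ with $x$ or $z$ contribute $O(\theta N)$.

For $j\ne k$ we have $Eh_jh_k=Eg(z_j)g(z_k)$, where $g(z)=\bar f(z)-\rho z$ satisfies $Eg(Z)=Eg'(Z)=0$. We claim that this is $O(\theta^2)$. For Gaussian inputs the claim is (T3). Replacing $x_i$ by a Gaussian changes the expectation, up to sign, by
$$
\frac{Ex_i^3}6\,E\big[(W_{ji}\partial_1+W_{ki}\partial_2)^3(g\otimes g)\big]+O(W_{ji}^4+W_{ki}^4),
$$
with the derivatives evaluated at $x_i=0$. Every third derivative of $g\otimes g$ has a factor $g$ or $g'$, so its expectation is $O(\theta)$ by (T2) and (T3). Summing over $i$ proves the claim. These off-diagonal terms thus contribute at most $K\|Q\|_FN\theta^2=O(N^{5/6})$.

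*Fluctuations.* Given $x$, the variables $f_j-\bar f(z_j)$ are independent and centred, with bounded fourth moments. The conditional variances of the two forms therefore have mean $O(N)$. Their conditional means are
$$
H(x)=\bar f(z)^TQx\qquad\text{and}\qquad H(x)=\bar f(z)^TQ\bar f(z)+\sum_jQ_{jj}v(z_j).
$$
Let $\beta_i\le\theta\sqrt M$ be the length of column $i$ of $W$. In both cases differentiation gives
$$
\|\nabla H\|\le K\|W\|(\sqrt N+\|z\|),\qquad \sup_{|x_i|\le B}|\partial_i^2H|\le K\theta\beta_i(\sqrt N+\|z\|).
$$
Since $\sum_i\beta_i^2=E\|z\|^2=M$, the Efron–Stein inequality yields
$$
\operatorname{Var}H\le K\sum_iE\Big[(\partial_iH)^2+\sup_{|x_i|\le B}(\partial_i^2H)^2\Big]\le K\theta N^2 .\qquad∎
$$

### A.4 The effect of one pattern

Define
$$
\omega(s,A)=\frac{(r-A)(1-A)}s-A,\qquad \Psi(s,A)=\ln(1+DA+b\omega)+\nu\omega-DA .
$$
In this subsection we write $r$ for $M/N$, which changes $\Psi$ by $o(1)$. For $A=A_W(s)$, the argument of the logarithm is
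$$
1-A+(1+\kappa\rho)^2A+\frac{b(r-A)(1-A)}s\ \ge\ 1-A\ \ge\ \frac s{s+r},\tag{12}
$$
where the last step is Jensen's inequality.

**Lemma 3.** *Fix $s>0$ and let $\Phi=N\phi_W(s)$. Uniformly over regular $W$,*
$$
E\Delta\Phi=\Psi(s,A_W(s))+o(1),\qquad E(\Delta\Phi)^2\le K.
$$

*Proof.* For any $M\times N$ matrix $X$, put $R_X=(s+XX^T)^{-1}$, $\tilde R_X=(s+X^TX)^{-1}$ and $P_X=R_XX$. Then
$$
L_X=\begin{pmatrix}\sqrt s\,I&X\\-X^T&\sqrt s\,I\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}\sqrt sR_X&-P_X\\P_X^T&\sqrt s\tilde R_X\end{pmatrix},
$$
of norm at most $s^{-1/2}$. So $R_X,\tilde R_X,P_X$ have bounded operator norm, and are Lipschitz in $X$ for both matrix norms. Also $\Phi(X)$ equals $\ln\det L_X$ up to a constant. For small $\|Y\|$, expansion of this determinant gives
$$
\Phi(X+Y)-\Phi(X)=2\operatorname{tr}P_XY^T+s\operatorname{tr}R_XY\tilde R_XY^T-\operatorname{tr}\big[(P_XY^T)^2\big]+O(\|Y\|\|Y\|_F^2).\tag{13}
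$$
We omit the subscript when $X=W$. With $A=A_W(s)$,
$$
\operatorname{tr}PW^T=NA,\qquad s\operatorname{tr}R=N(r-A),\qquad s\operatorname{tr}\tilde R=N(1-A).
$$

Perform (2) in three stages. First form $X_1=W+Y$, where $Y_{ji}=(\kappa/C)f_j\tilde c_{ji}x_i$. Next form $X_2=X_1+(\kappa/N)fx^T$. Finally rescale the rows.

The event $\max_jS_j>\ln^2N$ has probability smaller than any power of $1/N$. The increments and the terms approximating them have polynomially bounded moments, so this event contributes $o(1)$. Outside it, (1) gives
$$
\|Y\|\le\frac{K\ln N}{\sqrt N},\qquad \|Y\|_F+\|X_2-W\|_F\le K\ln N,\qquad |n_j-1|\le\frac{K\ln^2N}N .
$$

**Stage 1: fluctuations of the connectivity.** The remainder in (13) is $o(1)$. The quadratic terms are at most $K\|f\|^2/N$, and the linear term is at most $K\|f\|\,\|(P\circ\tilde c)x\|/N$. Since $\|P\circ\tilde c\|_F\le K\sqrt N$, all three are bounded in $L^2$. We compute their means in turn.

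*First term.* Since $\tilde c\circ W=(1-p)W$, equation (8) gives
$$
2E\operatorname{tr}PY^T=2\kappa\rho\,\frac{1-p}p\,A+O(\theta).
$$

*Second term.* We have
$$
\operatorname{tr}RY\tilde RY^T=\frac{\kappa^2}{C^2}\sum_{j,k}R_{jk}f_jf_k\sum_{i,l}\tilde c_{ki}\tilde R_{il}\tilde c_{jl}\,x_ix_l .
$$
For fixed $j,k$, the inner terms with $i\ne l$ form $x^TQx$, where $Q$ has bounded norm and zero diagonal. Let $\psi(z_j,z_k)=E[f_jf_k\mid x]$. As $(Qx)_i$ does not involve $x_i$, (T1) gives
$$
E[\psi\,x^TQx]=E[\partial_1\psi\;w_j^TQx+\partial_2\psi\;w_k^TQx]+O(1)=O(1).
$$
Since $\sum_{j,k}|R_{jk}|\le KN^{3/2}$, these terms contribute $O(N^{-1/2})$.

For each term with $i=l$, apply Lemma 2 to the matrix $(\tilde c_{ji}R_{jk}\tilde c_{ki})_{jk}$. As $x_i^2$ is bounded with mean one, these terms have total mean
$$
\frac{\kappa^2}{C^2}\sum_{j,k}R_{jk}\Sigma_{jk}H_{jk}+o(1),\qquad H=\tilde c\operatorname{diag}(\tilde R)\,\tilde c^T .
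$$
By (1), $\|H\|_F\le KN^{3/2}$, so the terms with $j\ne k$ contribute $O(\theta)$. For $j=k$, use $\tilde c_{ji}^2=p(1-p)+(1-2p)\tilde c_{ji}$. The part involving $\tilde c$ contributes $O(N^{-1/2})$, again by (1). Hence
$$
sE\operatorname{tr}RY\tilde RY^T=\frac{s\nu}{N^2}\operatorname{tr}R\operatorname{tr}\tilde R+o(1)=\nu(\omega+A)+o(1).
$$

*Third term.* The vectors $\alpha^{jk}=(P_{ji}\tilde c_{ki})_i$ have bounded length, and
$$
\operatorname{tr}\big[(PY^T)^2\big]=\frac{\kappa^2}{C^2}\sum_{j,k}f_jf_k(\alpha^{jk}\cdot x)(\alpha^{kj}\cdot x).
$$
The terms with $j=k$ contribute $O(1/N)$ in mean. For $j\ne k$, apply (T1) to each $x_i$ in $\alpha^{jk}\cdot x$. The remainders sum to $O(\theta)$, and $E\bar f(z_j)\bar f(z_k)=O(\theta)$. The summand therefore has mean
$$
O\big(\theta+|\alpha^{jk}\cdot w_j|+|\alpha^{jk}\cdot w_k|\big).
$$
The two scalar products are the entries of $(P\circ W)\tilde c^T$ and $(1-p)PW^T$. These matrices have Frobenius norms $O(\theta N)$ and $O(\sqrt N)$. By the Cauchy–Schwarz inequality, the third term has mean $O(\theta)$.

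The mean increment in Stage 1 is thus $\nu\omega+DA(1-p)/p+o(1)$.

**Stage 2: the common rank-one modification.** The determinant lemma applied to $L_{X_1}$ gives exactly
$$
e^{\Phi(X_2)-\Phi(X_1)}=\Big(1+\frac\kappa Nf^TP_{X_1}x\Big)^2+\frac{s\kappa^2}{N^2}(f^TR_{X_1}f)(x^T\tilde R_{X_1}x).
$$
This is at most $K(1+\|f\|^2/N)$. Its reciprocal obeys the same bound, by the same identity with the step reversed. The increment is therefore bounded in $L^2$.

The bound on $\|Y\|$ lets us replace $X_1$ by $W$ on the right, at a cost $o(1)$. By Lemma 2 the right side is then, in probability,
$$
(1+\kappa\rho A)^2+\kappa^2\Big(\rho^2A+(1-\rho^2)\frac{r-A}s\Big)(1-A)+o(1)=1+DA+b\omega+o(1).
$$
By (12) and uniform integrability, the mean increment is $\ln(1+DA+b\omega)+o(1)$.

**Stage 3: rescaling.** This perturbation has squared Frobenius norm $\sum_j(1-n_j)^2=o(1)$. By (13), the increment is
$$
2\sum_j(n_j^{-1}-1)(I-sR_{X_2})_{jj}+o(1).
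$$
Now $\sum_j|(R_{X_2}-R)_{jj}|\le K\sqrt N\ln N$, so this equals $-(2/C)\sum_je_j(RG)_{jj}+o(1)$. It is bounded in $L^2$, and by (9) its mean is $-DA/p+o(1)$.

The three means add to $\Psi(s,A)+o(1)$. ∎

### A.5 Approach to the steady state

Fix $T>0$. For $0\le\tau\le T$, let $\phi_N(\tau,s)$ and $A_N(\tau,s)$ be the values of $\phi_W(s)$ and $A_W(s)$ at time $t_N-\lfloor TN\rfloor+\lfloor\tau N\rfloor$. Apply Doob's inequality to the centred increments of $\Phi$, retaining only steps that start from regular matrices. Lemmas 1 and 3 give, for each $s$,
$$
\sup_{\tau\le T}\Big|\phi_N(\tau,s)-\phi_N(0,s)-\int_0^\tau\Psi(s,A_N(\tau',s))\,d\tau'\Big|\to0
$$
in probability.

Every subsequence has a further subsequence along which this holds almost surely for all rational $s$. Fix such an outcome. The functions $\phi_N$ are asymptotically equicontinuous in $\tau$, and their first two $s$-derivatives are locally bounded uniformly in $N$. By the Arzelà–Ascoli theorem, every subsequence of $(\phi_N,A_N)$ has a locally uniform limit point $(\phi,A)$. Any such $\phi$ is continuously differentiable and satisfies
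$$
\partial_\tau\phi=\Psi(s,A),\qquad A=-s\,\partial_s\phi\in[0,m],\qquad 0\le\phi\le r/s,
$$
together with (12).

Fix $s_0>0$. By (4), $\Psi$ vanishes when $\omega$ is replaced by $\delta(A)$. Between these two values, its derivative in $\omega$ is at least a constant $k>0$, uniformly for $s\ge s_0$. Moreover, $\omega(s,A)-\delta(A)$ has slope at most $-1$ in $A$ on $[0,m]$. It is positive at $0$ and negative at $m$, so it has the single zero $A_*(s)$. It follows that
$$
\Psi(s,A)\ \text{has the sign of}\ A_*(s)-A,\qquad |\Psi(s,A)|\ge k\,|A-A_*(s)| .\tag{14}
$$

Let $d=\phi-\phi_*$. Since $A_*\le r/s$, we have $|d|\le r/s$. Consider $e^{k\tau/3}\sqrt s\,d$ on $[0,T]\times[s_0,\infty)$; it tends to zero as $s\to\infty$. At a positive maximum with $\tau>0$, including one at $s=s_0$, we would have
$$
\partial_\tau d\ge-kd/3,\qquad A-A_*=-s\,\partial_sd\ge d/2 .
$$
By (14), the second inequality forces $\partial_\tau d\le-kd/2$, contradicting the first. A negative minimum with $\tau>0$ is excluded in the same way. Hence
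$$
|\phi(T,s_0)-\phi_*(s_0)|\le\frac r{s_0}\,e^{-kT/3}.
$$

This holds for every limit point. The value $\phi_N(T,s_0)$ is that at time $t_N$ whatever $T$ may be, and $T$ is arbitrary. So $\phi_W(s_0)\to\phi_*(s_0)$ in probability. Convexity in $s$ gives convergence of the derivatives, and thus $A_W\to A_*$. Finally, the spectral distributions of $W^TW$ have mean $M/N$, so they are tight. Their Stieltjes transforms $(1-A_W(s))/s$ converge for every $s>0$, which proves weak convergence. ∎

## Appendix B. Parameter values

The table in Section 5 evaluates (3) and (6) for binary patterns with the following parameters, taken from Schultz et al. (1998).

| Parameter | Value |
|---|---|
| Sparseness $a$, with $\sigma_\eta^2=a(1-a)$ | 0.05 |
| Storage noise $\sigma_\eta\sigma$ | 0.20 |
| $\xi_0$ | −0.4 |
| $r$ | 2 |
| $\gamma C=\kappa^2$ | 2 |

These give $\rho\approx0.366$. The value $p=1/30$ corresponds to $C=10^4$ and $N=3\times10^5$.
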